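\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\F}{\mathbb{F}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\gq}{\bar{\mathbf{g}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\Stwo}{\mathbf{\Sigma}_2}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Privacy of Byzantine-Resilient Secure Aggregation From One Polynomial Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
ByITFL, due to Xia, Hofmeister, Egger and Bitar, is a Byzantine-resilient federated learning scheme designed for information-theoretic privacy against colluding users and against the federator. We give a short proof of its privacy theorem, with the same bound on the number of users. One polynomial identity handles both adversaries and replaces the three privacy guarantees that the original proof imports. The original proof also takes the norms of the quantized updates to be uninformative. We show that the theorem is false without this premise, that the norms are exactly what leaks to the federator, and that a change of quantizer removes the leak.
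\end{abstract}

\section{Introduction}
In federated learning (FL)~\cite{mcmahan}, a federator trains a model by repeatedly aggregating updates that users compute on their own data. Secure aggregation~\cite{bonawitz} hides the individual updates, whereas robust rules such as FLTrust~\cite{fltrust} inspect them to limit the influence of Byzantine users. BREA~\cite{brea} and ByzSecAgg~\cite{byzsecagg} pursue both goals, with computational privacy and at the price of revealing pairwise distances.

Xia \emph{et al.}~\cite{byitfl} introduced ByITFL, which evaluates a polynomial variant of FLTrust on secret shares. Their main theorem asserts information-theoretic (IT) privacy against $t$ colluding users and against the federator if the number of users satisfies
\begin{equation}\label{eq:n}
n\ge 2b+(k+2)(m+t-1)+p+1 .
\end{equation}
Here $b$ users are Byzantine, $p$ drop out, trust scores have degree $k$, and updates are split into $m$ parts. The extended version~\cite{journal} keeps the building blocks and lets the federator collude with the users. LoByITFL~\cite{lobyitfl} saves communication by using a trusted third party.

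The proof in~\cite{byitfl} consists of two entropy computations, one per adversary. Both rest on the shares being uniformly random and independent of the data. For this the proof appeals to the privacy of Lagrange coded computing (LCC)~\cite{lcc}, of IT verifiable secret sharing (ITVSS)~\cite{bgw} and of re-randomization~\cite{grr,al}. The difficulty lies in these guarantees and in combining them. The full treatment by Asharov and Lindell~\cite{al} builds a simulator for each subprotocol and applies a composition theorem.

Our proof imports no privacy or composition theorem and never computes the distribution of a share. Take a polynomial $P$ that equals $1$ where the secrets are stored and $0$ at the colluders' evaluation points. With the randomness suitably fixed, if a change of inputs changes a shared polynomial by $\Delta$, then the sub-sharing of user $j$ changes by
\[
\Delta(\alpha_j)\,P ,
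\]
where $\alpha_j$ is that user's evaluation point. The colluders do not see this change, the parity checks annihilate it, and it cancels on recombination unless the secret itself has changed.

Correcting a sharing by a polynomial that vanishes on the corrupted parties is a classical device; see~\cite{cdn}. Proving privacy by comparing two runs is the non-interference method, applied to active adversaries by Haagh \emph{et al.}~\cite{haagh}. Our contribution is the observation that one such correction passes through all of ByITFL, including packing and verification.

One qualification is necessary. The federator learns the squared norm of each quantized update, and~\cite{byitfl} infers from their narrow range that these norms are independent of the data. This can fail, and so can the theorem as literally stated (Proposition~\ref{prop:leak}). We therefore prove an exact formula for the leakage, which gives the theorem of~\cite{byitfl} under the premise used there. Proposition~\ref{prop:fix} gives a quantizer whose norm is constant.

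\section{System Model and Preliminaries}
Let $[n]=\{1,\dots,n\}$ and $x_{\mathcal S}=(x_i)_{i\in\mathcal S}$. Throughout, $k\ge1$,
\[
\delta=m+t-1\quad\text{and}\quad E=(k+2)\delta .
\]
We fix distinct elements $\alpha_1,\dots,\alpha_n,\beta_1,\dots,\beta_m$ of a prime field $\F$. A polynomial $f$ is \emph{shared} if user $j$ holds $f(\alpha_j)$. Its \emph{slots} are $f(\beta_1),\dots,f(\beta_m)$. By~\eqref{eq:n}, the Reed--Solomon (RS) code of polynomials of degree at most $E$ has distance $n-E>2b+p$, so it corrects $b$ errors and $p$ erasures.

\subsection{System Model}
We consider one training iteration. From the global model $\bm w$, user $i$ computes an update $\g_i\in\mathbb R^d$ on its dataset $D_i$, and the federator computes $\g_0$ on a root dataset $D_0$. Their normalized and quantized versions are $\gq_i$ and $\gq_0$. For a public polynomial $h$ of degree $k$, the aggregate is $\g=\|\g_0\|\,\Stwo/\Sigma_1$, where
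\[
\Sigma_1=\sum_i h(\langle\gq_0,\gq_i\rangle),\qquad
\Stwo=\sum_i h(\langle\gq_0,\gq_i\rangle)\,\gq_i ,
\]
and $i$ runs over the users who have not been excluded. As in~\cite{byitfl}, $\g$ is taken to be well defined and $\F$ large enough to avoid wrap-around. Thus $\Sigma_1\ne0$ in $\F$, and $\g$ and $\g_0$ determine the field quotient $\Stwo/\Sigma_1$.

The model $\bm w$ and the update $\g_0$, including its quantization, are public, and we condition on them throughout. The joint distribution of the data is arbitrary. Communication is synchronous, over private channels and a broadcast channel.

\subsection{Threat Model and Defense Goals}
Let $\cT$ be a set of $t$ users and $\cH=[n]\setminus\cT$. Write $M_\cT$ and $M_f$ for all messages received by $\cT$ and by the honest-but-curious federator. The two goals of~\cite{byitfl} are
\begin{align}
I(\g_\cH;M_\cT\mid \g_\cT,D_\cT,\bm w)&=0,\label{eq:users}\\
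I(\g_\cH;M_f\mid \g_0,D_0,\bm w,\g)&=0.\label{eq:fed}
\end{align}
To treat them together, we consider a \emph{coalition} $\cC$ of at most $t$ users. It will be $\cT$ for~\eqref{eq:users} and empty for~\eqref{eq:fed}.

Up to $p$ users fall silent for good at fixed times, where \emph{fixed} means arbitrary but not depending on data or coins. Up to $b$ users are Byzantine. They may choose their updates with knowledge of all datasets and skip normalization. They may also add fixed errors to the shares that they sub-share, broadcast in parity checks or send to the federator. Byzantine members of $\cC$ may moreover deviate arbitrarily, based on everything the coalition has seen.

Some restriction of this kind is unavoidable, since a user who knows all datasets and may send anything can publish them. The privacy proof in~\cite{byitfl} considers only the prescribed messages.

\section{ByITFL}\label{sec:scheme}
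We recall the five steps of the scheme. The description in~\cite{byitfl} refers to~\cite{bgw,grr,al} for ITVSS and re-randomization, and leaves open how the $m$ partial inner products are added. We write these parts out, performing the additions by re-randomization. For completeness, we include the standard arguments that they compute the right values.

\subsection{Normalization and Quantization}
For an integer $q$, each entry of $q\g_i/\|\g_i\|$ is rounded without bias to a neighboring integer. The result, read in $\F$, is $\gq_i$.

\subsection{Sharing of the Normalized Model Updates}
To \emph{deal} $s\in\F^m$, a user draws $F(x,y)$ uniformly among the polynomials of degree at most $\delta$ in each variable such that $u(x)=F(x,\beta_1)$ has slots $s$. Then $u$ is the LCC encoding of $s$, also known as a packed sharing~\cite{fy}. User $j$ receives $F(\alpha_j,y)$ and $F(x,\alpha_j)$, and hence $u(\alpha_j)$. Verification proceeds as in~\cite{bgw}.
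\begin{enumerate}
\item Any two users $i,j$, possibly equal, compare their copies of $F(\alpha_i,\alpha_j)$ and $F(\alpha_j,\alpha_i)$. A mismatch, but not silence, causes a public complaint, which the dealer answers by broadcasting both values.
\item A user whose polynomials are missing or contradict an answer publicly accuses the dealer. The dealer broadcasts that user's polynomials, and the user adopts them.
\item Any user whose polynomials contradict the broadcast polynomials also accuses. The dealing is \emph{accepted} if the dealer gave all required answers and at most $b$ users accused in total.
\end{enumerate}
In an accepted dealing, at least $n-p-2b>E$ users follow these rules, stay present and never accuse. They agree pairwise, so by interpolation their polynomials come from a single $F$. Every other present user who follows the rules ends up agreeing with all of them, and hence with $F$. Thus an accepted dealing shares a well-defined $u$. If the dealer follows the rules, this is the $u$ it chose, and it is rejected only if it drops out.

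In Step B, user $i$ deals $\gq_i$ entry by entry, which gives a vector $\bm u_i$ of shared polynomials whose slots are the $m$ parts of $\gq_i$. The user is excluded if one of these dealings is rejected.

\subsection{Validation of Normalization}
Let $f$ be shared and of degree at most $E$. It can be \emph{re-randomized} so as to keep its slots or to sum them. Accordingly, let $\pi(f)$ be the polynomial of degree less than $m$ with the same slots as $f$, or the constant $\sum_l f(\beta_l)$. In both cases $\pi$ is linear.
\begin{enumerate}
\item Each user $j$ deals $(f(\alpha_j),\dots,f(\alpha_j))$. Let $J$ be the set of accepted dealers and $u_j$ their polynomials.
\item For each row $(c_j)_{j\in J}$ of a parity-check matrix of the RS code punctured to $J$, the users broadcast their shares of $\sum_j c_ju_j$ and decode this polynomial. The slots give the syndrome of each word $(u_j(\beta_l))_{j\in J}$, and hence the set $J^*\subseteq J$ of users who dealt the correct value.
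\item With $(L_j)_{j\in J^*}$ the Lagrange basis for $(\alpha_j)_{j\in J^*}$, the users locally compute their shares of
\begin{equation}\label{eq:v}
v=\sum_{j\in J^*}\pi(L_j)\,u_j .
\end{equation}
\end{enumerate}
Since $|J^*|\ge n-b-p>E$, we have $f=\sum_{j\in J^*} f(\alpha_j)L_j$, so $v$ has the slots of $\pi(f)$. Its degree is at most $2\delta$, and at most $\delta$ when summing. For $m=1$, \eqref{eq:v} is the formula of~\cite{grr}.\footnote{Our proof is unchanged if sub-sharing uses a larger degree, provided that no shared polynomial exceeds degree $E$.} To \emph{open} $v$, the users send their shares to the federator, who decodes it.

In Step C, the users re-randomize each $\langle\bm u_i,\bm u_i\rangle$, summing the slots, and open the result. The federator obtains the list $\bN$ of squared norms $\|\gq_i\|^2$. It announces a \emph{verdict} on each user, and excludes $i$ unless $\bigl|\|\gq_i\|^2-q^2\bigr|<\varepsilon q^2$.

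\subsection{Users' Secure Computation}
Each user $j$ draws a uniform $\lambda_j\in\F$ and deals $(\lambda_j,0,\dots,0)$. Adding the accepted sharings and summing the slots gives a polynomial with the same value $\lambda$ in every slot.

Let $\bm u_0$ be the public encoding of $\gq_0$ of degree less than $m$. Summing the slots of $\langle\bm u_0,\bm u_i\rangle$ gives a polynomial $z_i$ with $\langle\gq_0,\gq_i\rangle$ in every slot. (For $m=1$ both summations can be skipped.) The users locally compute shares of $\sum_i h(z_i)$ and $\sum_i h(z_i)\bm u_i$. They re-randomize these, multiply them by the sharing of $\lambda$, and re-randomize again, keeping the slots both times. All degrees are at most $\max\{k+1,3\}\,\delta\le E$.

\subsection{Secure Aggregation}
The results are opened. The federator obtains $\lambda\Sigma_1$ and $\lambda\Stwo$, and computes $\g$ from their quotient.\footnote{The event $\lambda=0$ prevents this division but is harmless for privacy.}

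\section{Theoretical Analysis}
The proof in~\cite{byitfl} treats the norm test as uninformative. We call this the \emph{norm premise}: the verdicts on users outside $\cT$ are fixed, with honest users always passing, and $\bN$ is independent of $(\g_\cH,\g_0,D_0,\bm w,\g)$.

For a coalition $\cC$, let $K=(\g_\cC,D_\cC)$, and let $\ba$ record which of the $\gq_i$ with $i\notin\cC$ satisfy the norm test. Let $W$ consist of $K$, the set of users accepted in Step B, and the vectors shared there by the accepted members of $\cC$. For $\cC=\varnothing$, both $K$ and $W$ are constant.

\begin{thm}\label{thm:main}
If \eqref{eq:n} holds, then for every coalition $\cC$ of at most $t$ users, ByITFL satisfies
\begin{align}
I(\g_\cH;M_\cC\mid K)&\le I(\g_\cH;\ba\mid K),\label{eq:one}\\
I(\g_\cH;M_\cC,M_f\mid W,D_0,\g)&=I(\g_\cH;\bN\mid W,D_0,\g).\label{eq:two}
\end{align}
In particular, under the norm premise, it is IT private against any $t$ colluding users and against the federator in the sense of \eqref{eq:users} and \eqref{eq:fed}.
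\end{thm}

\begin{proof}
For $s\in\F^m$, let $P_s$ be the polynomial of degree less than $m+|\cC|$ that has slots $s$ and vanishes at $\alpha_j$ for all $j\in\cC$. Put $P=P_{(1,\dots,1)}$. These polynomials have degree at most $\delta$. We may therefore let every user outside $\cC$ deal $s$ by
\begin{equation}\label{eq:mask}
F(x,y)=F_0(x,y)+P_s(x)P(y),
\end{equation}
where the mask $F_0$ is a fresh uniform dealing of zero, drawn in advance. This gives $F$ the prescribed distribution. Let $R$ consist of all masks and all coins of $\cC$. Let $X$ consist of all datasets, all updates and the $\gq_i$ with $i\notin\cC$. Then $X$, $R$ and $(\lambda_j)_{j\notin\cC}$ are independent.

\emph{Comparing two runs:} Take two runs with the same $K$ and $R$, and mark the second by primes. We claim that, as long as the verdicts on users outside $\cC$ agree,
\begin{itemize}
\item[(a)] all broadcasts and all messages to $\cC$ agree, and
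\item[(b)] all shared polynomials agree at $\alpha_j$ for $j\in\cC$.
\end{itemize}
We use induction on time. By (a) for earlier messages, $\cC$ acts identically in both runs. Local computations preserve (b).

If a dealer is in $\cC$, the other users only react to what $\cC$ sends, so the whole dealing agrees. In particular, so do the verdicts on $\cC$. If a dealer is outside $\cC$, then by~\eqref{eq:mask}, $F$ and $F'$ agree on the lines $x=\alpha_j$ and $y=\alpha_j$ for $j\in\cC$. Users outside $\cC$ never contradict this dealer or each other. Hence every complaint, and every accusation that is answered, involves a member of $\cC$. Everything broadcast or sent to $\cC$ is thus determined by the values on these lines and by the actions of $\cC$.

Now consider a re-randomization of $f$, and let $\Delta=f'-f$. For every $j\in J$,
\begin{equation}\label{eq:key}
\boxed{\,u_j'-u_j=\Delta(\alpha_j)\,P.\,}
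\end{equation}
For $j\notin\cC$ this follows from~\eqref{eq:mask}. For $j\in\cC$ both sides vanish, the right one by (b). As $(\Delta(\alpha_j))_{j\in J}$ is an RS codeword, \eqref{eq:key} leaves every check polynomial $\sum_jc_ju_j$ unchanged. So the broadcasts and $J^*$ agree, and \eqref{eq:v} gives
\begin{equation}\label{eq:out}
v'-v=\pi(\Delta)\,P .
\end{equation}
This vanishes at $\alpha_j$ for $j\in\cC$, which proves the claim.

If $v$ and $v'$ have the same slots, then by~\eqref{eq:out} the polynomial $\pi(\Delta)$ has $m$ zeros. Its degree is less than $m$, so $v'=v$, and the federator receives the same messages when $v$ is opened. We have shown that
\begin{itemize}
\item $W$ is a function of $(K,R)$,
\item $M_\cC$ is a function of $(K,R,\ba)$, and
\item $(M_\cC,M_f)$ is a function of $(K,R,\bN,\lambda\Sigma_1,\lambda\Stwo)$.
\end{itemize}

\emph{Privacy against colluding users:} Since $R$ is independent of $X$, the second item gives~\eqref{eq:one} by data processing.

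\emph{Privacy against the federator:} By the claim, $(X,R)$ determines $\Sigma_1$, the set of users contributing to $\lambda$, and the contributions of $\cC$. As $n>b+p+t$, some user outside $\cC$ contributes a uniform $\lambda_j$. Hence $\mu=\lambda\Sigma_1$ is uniform and independent of $(X,R)$. Since $\lambda\Stwo=\mu\,\Stwo/\Sigma_1$, the pair $(M_\cC,M_f)$ is a function of $(W,\bN,\g,R,\mu)$.

Conditioning on $W$ means conditioning on $K$ and then on a function of $R$ alone, so it leaves $(R,\mu)$ independent of $X$. Given $W$, both $\bN$ and $\g$ are functions of $X$. Data processing now gives ``$\le$'' in~\eqref{eq:two}, and ``$\ge$'' holds because $M_f$ determines $\bN$.

Finally, take $\cC=\cT$ in~\eqref{eq:one} and $\cC=\varnothing$ in~\eqref{eq:two}. Under the norm premise both right-hand sides vanish, which gives \eqref{eq:users} and \eqref{eq:fed}.
\end{proof}

With $\cC=\cT$, equation~\eqref{eq:two} also covers a federator that colludes with the users, as in~\cite{journal}, when the vectors they shared count as their side information. With $\cC=\varnothing$, it shows that \eqref{eq:fed} holds if and only if $I(\g_\cH;\bN\mid D_0,\g)=0$. This is not automatic.

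\begin{proposition}\label{prop:leak}
For $d\ge2$ and the values $q=1024$ and $\varepsilon=0.02$ of~\cite{byitfl}, the left-hand side of~\eqref{eq:fed} can equal one bit, even if all users are honest and pass the norm test.
\end{proposition}

\begin{proof}
Let $\bm e=(1,0,\dots,0)$ and $\bm e'=(\frac35,\frac45,0,\dots,0)$, and suppose $1,2\in\cH$. A fair coin sets $(\g_1,\g_2)$ to $(\bm e,\bm e')$ or $(\bm e',\bm e)$. All other updates, including $\g_0$, equal $\bm e$, and $D_0$ and $\bm w$ are constant. Take any $h$ that gives these updates positive trust scores. The aggregate is symmetric in the users, so it is independent of the coin.

The quantization of $\bm e$ has squared norm $q^2$. The four roundings of $(614.4,\,819.2)$ have squared norms $q^2-819$, $q^2+410$, $q^2+820$ and $q^2+2049$. All pass the test, but none equals $q^2$. So $\|\gq_1\|^2$ reveals the coin.
\end{proof}

The example uses only that the federator learns the norms, and none of the details filled in in Section~\ref{sec:scheme}. The leak can be closed in Step A alone, at the cost of a biased quantizer. We use Lagrange's theorem that every nonnegative integer is a sum of four squares, a tool familiar from range proofs~\cite{lipmaa}.

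\begin{proposition}\label{prop:fix}
Let $d\ge4$. For every unit vector $\bm x\in\mathbb R^d$ there is an integer vector $\bm y$ with
\[
\|\bm y\|^2=q^2\quad\text{and}\quad \|\bm y/q-\bm x\|^2\le 8/d+2\sqrt d/q .
\]
Suppose honest users quantize in this way, and the Byzantine users outside the coalition use fixed norms. Then \eqref{eq:n} implies \eqref{eq:users} and \eqref{eq:fed} for every distribution of the data.
\end{proposition}

\begin{proof}
Let $S$ index four entries of $\bm x$ of least magnitude. For $r\notin S$, obtain $y_r$ by rounding $qx_r$ toward zero. Write the nonnegative integer $q^2-\sum_{r\notin S}y_r^2$ as $\sum_{r\in S}y_r^2$, choosing signs so that $x_ry_r\ge0$. Then $\|\bm y\|^2=q^2$ and
\[
\langle\bm x,\bm y/q\rangle\ge\sum_{r\notin S}\Bigl(x_r^2-\frac{|x_r|}{q}\Bigr)\ge1-\frac4d-\frac{\sqrt d}{q},
\]
which is the stated bound. The entries of $\bm y$ lie in $[-q,q]$, so Steps B to E and the field are unaffected. Now $\ba$ is constant for $\cC=\cT$ and $\bN$ is constant for $\cC=\varnothing$, and Theorem~\ref{thm:main} applies.
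\end{proof}

\section{Conclusion}
Both privacy guarantees of ByITFL follow from identity~\eqref{eq:key}: a change of inputs moves every sub-sharing by a multiple of one polynomial that the coalition cannot see, and the multipliers form a codeword. The argument shows that the federator learns the aggregate, the norms of the quantized updates, and nothing else. The norms can leak under stochastic rounding, and a constant-norm quantizer prevents this. We have not studied the effect of that quantizer on convergence.

\begin{thebibliography}{99}
\bibitem{mcmahan} B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{AISTATS}, 2017.
\bibitem{bonawitz} K. Bonawitz \emph{et al.}, ``Practical secure aggregation for privacy-preserving machine learning,'' in \emph{ACM CCS}, 2017.
\bibitem{fltrust} X. Cao, M. Fang, J. Liu, and N. Z. Gong, ``FLTrust: Byzantine-robust federated learning via trust bootstrapping,'' in \emph{NDSS}, 2021.
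\bibitem{brea} J. So, B. G\"uler, and A. S. Avestimehr, ``Byzantine-resilient secure federated learning,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~39, no.~7, pp.~2168--2181, 2021.
\bibitem{byzsecagg} T. Jahani-Nezhad, M. A. Maddah-Ali, and G. Caire, ``ByzSecAgg: A Byzantine-resistant secure aggregation scheme for federated learning based on coded computing and vector commitment,'' arXiv:2302.09913, 2023.
\bibitem{byitfl} Y. Xia, C. Hofmeister, M. Egger, and R. Bitar, ``Byzantine-resilient secure aggregation for federated learning without privacy compromises,'' in \emph{IEEE ITW}, 2024, arXiv:2405.08698.
\bibitem{journal} Y. Xia, C. Hofmeister, M. Egger, and R. Bitar, ``Perfect privacy for discriminator-based Byzantine-resilient federated learning,'' arXiv:2506.13561, 2025.
\bibitem{lobyitfl} Y. Xia, C. Hofmeister, M. Egger, and R. Bitar, ``LoByITFL: Low communication secure and private federated learning,'' arXiv:2405.19217, 2024.
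\bibitem{lcc} Q. Yu, S. Li, N. Raviv, S. M. M. Kalan, M. Soltanolkotabi, and S. Avestimehr, ``Lagrange coded computing: Optimal design for resiliency, security, and privacy,'' in \emph{AISTATS}, 2019.
\bibitem{bgw} M. Ben-Or, S. Goldwasser, and A. Wigderson, ``Completeness theorems for non-cryptographic fault-tolerant distributed computation,'' in \emph{ACM STOC}, 1988.
\bibitem{grr} R. Gennaro, M. O. Rabin, and T. Rabin, ``Simplified VSS and fast-track multiparty computations with applications to threshold cryptography,'' in \emph{ACM PODC}, 1998.
\bibitem{al} G. Asharov and Y. Lindell, ``A full proof of the BGW protocol for perfectly secure multiparty computation,'' \emph{J. Cryptology}, vol.~30, no.~1, pp.~58--151, 2017.
\bibitem{cdn} R. Cramer, I. Damg{\aa}rd, and J. B. Nielsen, \emph{Secure Multiparty Computation and Secret Sharing}. Cambridge University Press, 2015.
\bibitem{haagh} H. Haagh, A. Karbyshev, S. Oechsner, B. Spitters, and P.-Y. Strub, ``Computer-aided proofs for multiparty computation with active security,'' in \emph{IEEE CSF}, 2018, arXiv:1806.07197.
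\bibitem{fy} M. Franklin and M. Yung, ``Communication complexity of secure computation,'' in \emph{ACM STOC}, 1992.
\bibitem{lipmaa} H. Lipmaa, ``On Diophantine complexity and statistical zero-knowledge arguments,'' in \emph{ASIACRYPT}, 2003.
\end{thebibliography}

\end{document}
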